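# Monotone and Stability-Preserving Adaptive Pole Placement: Order Seven Is the Exact Limit for Plants in Phase-Variable Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent adaptive pole placement laws move every controller gain monotonically to its ideal value. We ask whether this can be done without passing through a destabilizing controller when the initial one is stabilizing. For single-input linear plants in phase-variable form, it is always possible if and only if the order is at most seven. The reason is that any two Hurwitz polynomials with positive coefficients and the same degree $n\le7$ are joined by a path of Hurwitz polynomials along which every coefficient is monotone. In contrast, every strict-feedback plant of order at least eight has pairs of stabilizing gains that no monotone stabilizing path joins. With unmatched uncertainty this can happen from order three. In the positive case we give an indirect adaptive law that uses noise-free state measurements and converges exponentially under finite excitation.

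## I. Introduction

Element-wise monotonicity of the parameter error is one of the few transient guarantees available in adaptive control. It is usually obtained by dynamic regressor extension and mixing [2]. Glushchenko and Lastochkin [1] achieved it for adaptive pole placement of plants with unmatched uncertainty, together with exponential convergence under finite excitation (FE). Later designs [3], [4] keep this guarantee.

The laws in [1], [4] move the estimate along a straight segment. However, the set of stabilizing gains is not convex, so a working controller can be made destabilizing on its way to the desired one. This matters if adaptation is slow or may be interrupted. Safe switching [5] and stability-preserving interpolation [6] address the danger, but they do not impose monotonicity on the gains. It is thus natural to ask whether the two requirements are compatible.

Known geometric results do not decide this. The stabilizing state feedback gains form a connected set, which is convex for order two [7], whereas structured multi-input gains can form exponentially many components [8]. Kharitonov's theorem [9] tells when an entire box of polynomials is stable. Segments with stable endpoints are stable if only the even or only the odd part changes [10], and all directions with this property are characterized in [11]. Affine slices of the stability region are studied in [12]. Our question concerns curved paths inside a box that is only partly stable. The relevant notion, monotone path-connectedness, comes from approximation theory [13].

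The contributions are as follows:

1. Hurwitz polynomials of degree $n$ are shown to be monotone path-connected exactly when $n\le7$.
2. The stable part of every interval polynomial is connected in exactly the same degrees.
3. A monotone stability-preserving adaptive law is given for phase-variable plants of these orders.
4. No law can give this guarantee for all stabilizing initial gains and desired poles on any strict-feedback plant of higher order.

We are not aware of an earlier treatment of this question.

Section II states the problem and Section III answers it. Section IV gives the examples behind the negative results. The proofs are in the Appendix.

### A. Notation

A polynomial $p=\sum p_is^i$ is identified with its coefficient vector. For vectors $p,q$, the *box* $[p,q]$ consists of the vectors whose $i$th entry lies between $p_i$ and $q_i$ for every $i$.

Among the polynomials of degree $n$ with positive coefficients, $\mathcal H_n$ denotes those with all zeros in $\operatorname{Re}s<0$, and $\mathcal Q_n$ those with all zeros in $\operatorname{Re}s\le0$. The set $\mathcal H_n$ is open, and $\mathcal Q_n$ is its closure in the positive orthant.

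The even and odd *parts* $h,g$ of $p$ are defined by $p(j\omega)=h(\omega^2)+j\omega g(\omega^2)$. By the Hermite–Biehler theorem [14], a polynomial with positive coefficients is in $\mathcal H_n$ if and only if the zeros $\alpha_i$ of $h$ and $\beta_i$ of $g$ are real and

$$0<\alpha_1<\beta_1<\alpha_2<\beta_2<\cdots. \tag{1}$$

For $\mathcal Q_n$, the inequalities between the zeros are non-strict.

**Definition 1.** A signal $\Phi$ is FE if $\int_0^{t_e}\Phi\Phi^{\rm T}dt$ is positive definite for some $t_e$.

**Definition 2.** A continuous path is *monotone* if each coordinate is either nondecreasing or nonincreasing along it.

## II. Problem Statement

Consider the strict-feedback plant

$$\dot x_i=x_{i+1}+\sum_{k\le i}w_{ik}x_k\quad(i<n),\qquad \dot x_n=b_0u+\sum_{k\le n}w_{nk}x_k, \tag{2}$$

written as $\dot x=Ax+Bu$. The constants $w_{ik}$ and $b_0\ne0$ are unknown, and $\Phi=[x^{\rm T}\;u]^{\rm T}$ is measured without noise. The plant is in *phase-variable form* if $w_{ik}=0$ for $i<n$, so that its uncertainty is matched.

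Put $N_1=1$ and $N_{i+1}=sN_i-\sum_{k\le i}w_{ik}N_k$. Then $N_i$ is monic of degree $i-1$, and

$$\chi_K(s):=\det(sI-A-BK)=N_{n+1}(s)-b_0\sum_{i=1}^nK_iN_i(s). \tag{3}$$

In phase-variable form $N_i=s^{i-1}$ for $i\le n$, so each gain governs one coefficient.

Let $q\in\mathcal H_n$ be the desired monic characteristic polynomial. Define $K_x$ by $\chi_{K_x}=q$, and put $A_\Sigma=A+BK_x$. For an output $y=Cx$ without a zero at the origin, put $K_r=-(CA_\Sigma^{-1}B)^{-1}$. As in [1], the control law and the reference model are

$$u=\hat K_xx+\hat K_rr,\qquad \dot x_{ref}=A_\Sigma x_{ref}+BK_rr,$$

where $r$ is bounded and piecewise continuous. Let $e_{ref}=x-x_{ref}$ and $\tilde\theta=[\hat K_x-K_x\;\;\hat K_r-K_r]^{\rm T}$.

**Goal.** Given a stabilizing $\hat K_x(0)$, adjust the gains continuously so that:

- **G1.** Every $|\tilde\theta_i(t)|$ is nonincreasing.
- **G2.** If $\Phi$ is FE, then $\tilde\theta$ and $e_{ref}$ tend to zero exponentially.
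- **G3.** $A+B\hat K_x(t)$ is Hurwitz for every $t$.

**Remark 1.** G1 and G2 are the guarantees of [1]. G3 means that stopping the adaptation at any instant leaves a stable loop.

## III. Main Result

The solution has two steps. **Step 1** determines when a suitable path of gains exists. **Step 2** computes such a path from the measurements and follows it.

**Step 1.** The central fact concerns polynomials only.

**Proposition 1.** *If $n\le7$, any $p,q\in\mathcal H_n$ are joined by a monotone path in $\mathcal H_n$.*

Call two stabilizing gains $K^0,K^1$ *separated* if there are an index $i$ and a number $c$ strictly between $K_i^0$ and $K_i^1$ such that every $K\in[K^0,K^1]$ with $K_i=c$ gives a pole in $\operatorname{Re}s>0$.

**Proposition 2.** *The separated pairs of a plant (2) form an open set. This set is nonempty for every plant of order $n\ge8$, and for some plant of each order $n\ge3$.*

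A monotone path stays in the box spanned by its endpoints. Hence the two propositions give the following.

**Corollary 1.** *The intersection of $\mathcal H_n$ with every product of intervals is path-connected or empty if and only if $n\le7$.*

In particular, for phase-variable plants of order at most seven, fixing some gains and bounding the others never disconnects the stabilizing set. For phase-variable plants of higher order, one reversal of direction removes the obstruction.

**Proposition 3.** *For every $n$, any monic $p,q\in\mathcal H_n$ are joined by a path of monic Hurwitz polynomials on which all coefficients are first nondecreasing and then nonincreasing.*

**Step 2.** As in [1], filter the plant equation. Let $\dot{\bar\Phi}=-\bar\Phi+\Phi$ with $\bar\Phi(0)=0$, and let $\bar x$ consist of the first $n$ entries of $\bar\Phi$. Then $Y:=x-\bar x-e^{-t}x(0)=[A\;B]\bar\Phi$, and

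$$\Omega(t):=\int_0^te^{-\tau}\bar\Phi\bar\Phi^{\rm T}d\tau,\qquad \Upsilon(t):=\int_0^te^{-\tau}Y\bar\Phi^{\rm T}d\tau=[A\;B]\,\Omega(t).$$

Fix $T>0$. Keep the gains constant until the first multiple $t_0$ of $T$ at which $\det\Omega>0$. At that instant compute $[A\;B]=\Upsilon\Omega^{-1}$, then $K_x$ and $K_r$. Choose a piecewise linear path $\mathcal K(\rho)$, $0\le\rho\le1$, from $\hat K_x(0)$ to $K_x$ as follows.

For $n\le2$, take the segment. Otherwise, for $M=1,2,\dots$, examine the finitely many staircases on which each step moves one gain by $1/M$ of its required total change. Take the first one whose vertices are all stabilizing.

For $t\ge t_0$ the adaptive law is

$$\hat K_x=\mathcal K(\rho),\qquad \hat K_r=(1-\rho)\hat K_r(0)+\rho K_r,\qquad \dot\rho=\gamma(t)(1-\rho),\quad\rho(t_0)=0, \tag{4}$$

where $\gamma\ge0$ is piecewise continuous.

**Theorem 1.** *Consider the plant (2) with a stabilizing initial gain.*

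1. *Let $n\le2$, or let the plant be in phase-variable form with $n\le7$. Then the construction of $\mathcal K$ terminates, and (4) provides G1 and G3 for every $\gamma$. If $\inf\gamma>0$, it also provides G2.*
2. *For every plant of order $n\ge8$, and for some plant of each order $n\ge3$, there is a nonempty open set of pairs $(\hat K_x(0),q)$ with the following property. Every continuous gain trajectory that satisfies G1 and converges to $K_x$ passes through a gain with a closed-loop pole in $\operatorname{Re}s>0$.*

**Remark 2.** Part 2 holds even if the plant is known. The law in Part 1, unlike that of [1], is indirect. No bound on the length of the staircase search is claimed, and neither is a stability margin uniform in $\hat K_x(0)$ and $q$.

## IV. Numerical Examples

All statements in this section can be checked by direct substitution.

**Example 1.** The polynomials

$$p=s^3+6s^2+6s+33,\qquad q=s^3+2s^2+2s+1$$

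are Hurwitz, but their midpoint $s^3+4s^2+4s+17$ has zeros in $\operatorname{Re}s>0$. So the straight path of [1] violates G3 for a triple integrator. Lowering the constant coefficient first, and the other two afterwards, preserves stability.

**Example 2.** For the unmatched plant $\dot x_1=x_2$, $\dot x_2=x_3-8x_1-x_2$, $\dot x_3=u$, the gain $K=[7\;\;7\;\;{-k}]$ gives

$$\chi_K=s^3+(k+1)s^2+(k+1)s+8k-7.$$

The values $k=5,1,3$ yield the three polynomials of Example 1. Only one gain changes, so the gains with $k=5$ and $k=1$ are separated.

**Example 3.** Consider

$$s^8+5s^7+13s^6+34s^5+54s^4+a_3s^3+80s^2+32s+a_0. \tag{5}$$

Its parts are

$$h=(z-2)(z-4)(z^2-7z+4)+a_0-32,$$

$$g=(z-2)(z-4)(4-5z)+(64-a_3)z.$$

For $(a_0,a_3)=(38,\,60.7)$, their rounded values are:

| $z$ | 1.02 | 1.2 | 1.4 | 2 | 4.34 | 5 |
|---|---|---|---|---|---|---|
| $h$ | −0.132 | −0.630 | 0.0096 | 6 | −0.0023 | −12 |
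| $g$ | 0.154 | −0.52 | −0.06 | 6.6 | 0.240 | −46.5 |

For $(a_0,a_3)=(25,\,67.24)$, they are:

| $z$ | 0.5 | 2 | 2.714 | 3 | 3.389 | 4 |
|---|---|---|---|---|---|---|
| $h$ | −3.06 | −7 | 0.0079 | 1 | −0.0089 | −7 |
| $g$ | 6.255 | −6.48 | −0.0061 | 1.28 | 0.0058 | −12.96 |

The signs of $(h,g)$ are $(+,+)$ at zero and $(+,-)$ at infinity. Thus (1) holds, and both polynomials are Hurwitz.

At the intermediate value $a_0=32$ we have $\alpha_2=2$ and $\alpha_3=4$, so stability requires $g(2)<0<g(4)$. But $g(2)/2=g(4)/4$. Hence no value of $a_3$ is stabilizing.

Now replace the coefficient $34$ in (5) by $34-\delta$, with $\delta>0$ small. Both endpoints remain Hurwitz, while $g(2)/2-g(4)/4=2\delta$ excludes even $g(2)\le0\le g(4)$. This gives a separated pair for any phase-variable plant of order eight.

## V. Conclusion

For phase-variable plants, monotone adaptation from a stabilizing gain can always preserve stability exactly up to order seven. Unmatched terms can destroy this compatibility from order three, and no strict-feedback plant has it from order eight on. Two questions are left open: which individual unmatched plants of orders three to seven have it, and whether the obstruction of Example 3, whose interlacing gaps are narrow, can occur between well-damped designs.

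## Appendix

In Lemmas 2 and 3 we have $n=7$, so $h$ and $g$ are cubics in $z$. Objects belonging to $q$ carry a bar, and $\Delta f=\bar f-f$. The relation $F\succeq0$ means that all coefficients $F_i$ are nonnegative.

Call $F$ *$a$-decreasing* if $(i-a)F_i\le0$ for all $i$. Then $F/z^a$ is nonincreasing for $z>0$. Call $p\in\mathcal Q_7$ *degenerate* if $g$ is proportional to $h$.

Two operations preserve $\mathcal H_7$, $\mathcal Q_7$ and boxes. One multiplies the even and odd parts by fixed positive constants. The other is the *reversal* $p\mapsto s^7p(1/s)$, which exchanges the parts and inverts their zeros.

**Lemma 1.** *Let the cubics $f,\bar f$ be positive at $0$, with positive zeros $\zeta_1\le\zeta_2\le\zeta_3$ and $\bar\zeta_1<\bar\zeta_2<\bar\zeta_3$.*

*(a) If $\Delta f$ is $a$-decreasing for some real $a$, then $\zeta_1<\bar\zeta_2<\zeta_3$.*

*(b) If $\Delta f\preceq0$, then $\bar\zeta_1\le\zeta_1$, $\bar\zeta_2\ge\zeta_2$ and $\bar\zeta_3\le\zeta_3$. If $\Delta f\succeq0$, these inequalities are reversed.*

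*Proof.* (a) We may replace $a$ by the nearest point of $[0,3]$. Then $(f/z^a)'\le0$ on $(0,\zeta_1]$ and on $[\zeta_3,\infty)$. The same holds for $(\bar f/z^a)'$, which is positive at $\bar\zeta_2$.

(b) Part (a) applies with $a=0$ or $a=3$. If $\Delta f\preceq0$, the set $(0,\bar\zeta_1)\cup(\bar\zeta_2,\bar\zeta_3)$, where $\bar f>0$, lies in $(0,\zeta_1)\cup(\zeta_2,\zeta_3)$. By (a), each interval lies in the corresponding one. If $\Delta f\succeq0$, argue in the same way with the sets where the cubics are negative. ∎

**Lemma 2.** *Let $p\in\mathcal Q_7$ be nondegenerate, and let $q\in\mathcal H_7$, $q\ne p$. Then $p$ is not an isolated point of $\mathcal Q_7\cap[p,q]$.*

*Proof.* Suppose that it is isolated. Then $p\notin\mathcal H_7$, so

$$p=d(s)\prod_{l=1}^k(s^2+z_l),$$

with $d$ Hurwitz and $z_l>0$. Nondegeneracy gives $k\in\{1,2\}$. For $k=2$, scale the parts so that

$$h=m(z)(\alpha-z),\qquad g=m(z)(\beta-z),\qquad m=(z-z_1)(z-z_2),$$

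where $z_1\le z_2$ and $0<\alpha<\beta$. After a reversal if necessary, one of three configurations occurs:

$$\text{(i) } z_1\le\alpha\le z_2,\qquad \text{(ii) } z_2<\alpha,\qquad \text{(iii) } \alpha<z_1\le z_2<\beta.$$

*Multipliers.* Embed $p$ in the family

$$P=d\prod_l(s^2+\varepsilon_ls+z_l),\qquad\text{or, if }z_1=z_2,\qquad P=d\,[(s^2+\varepsilon s+z_1)^2+\eta s^2].$$

Here $d$ and $z_l$ vary freely near their values, and $\varepsilon_l,\varepsilon,\eta\ge0$ are small. All these polynomials lie in $\mathcal Q_7$. In the second family, this is because the zeros of the bracket satisfy $\operatorname{Re}(s+z_1/s)=-\varepsilon$.

Let $\sigma_i=\operatorname{sgn}(q_i-p_i)$. By isolation, the parameters of $p$ locally maximize $\sum\sigma_iP_i$ subject to $\sigma_i(P_i-p_i)\ge0$ for $\sigma_i\neq0$ and $P_i=p_i$ for $\sigma_i=0$.

The Fritz John rule [15] gives a nontrivial vanishing combination of the gradients of the objective and the constraints, with nonnegative weights on the objective and the inequalities. Denote the total weight of $\nabla P_i$ by $-L(s^i)$. This defines a linear functional $L$ such that

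- $L(s^i)(q_i-p_i)\le0$ for all $i$;
- $L(\partial P)=0$ for the derivative in each free parameter;
- $L(\partial P)\ge0$ for the derivative in each nonnegative parameter.

Moreover $L\ne0$: since some $\sigma_i\ne0$, the equality $L=0$ would force all weights to vanish. Split $L$ into functionals $L_h,L_g$ of the two parts. Then

$$L_h(z^i)\,\Delta h_i\le0,\qquad L_g(z^i)\,\Delta g_i\le0,\qquad i=0,\dots,3. \tag{A1}$$

Suppose that the $z_l$ are distinct. Varying $d$ shows that $L_h,L_g$ are combinations of evaluations at the $z_l$. At $z_l$, the parts of $\partial P/\partial z_l$ equal $-(h',g')\ne0$, and those of $\partial P/\partial\varepsilon_l$ equal $(z_lg',-h')$. Both vanish at the other common zero, if there is one. Therefore

$$L_h(F)=\sum_l\mu_lg'(z_l)F(z_l),\qquad L_g(F)=-\sum_l\mu_lh'(z_l)F(z_l),\qquad\mu_l\ge0. \tag{A2}$$

Suppose that $z_1=z_2$. Varying $d$ and $z_1$ gives

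$$\begin{aligned}L_h(F)&=c_1F(z_1)+\mu(\beta-z_1)F'(z_1),\\ L_g(F)&=c_2F(z_1)-\mu(\alpha-z_1)F'(z_1).\end{aligned} \tag{A3}$$

Here $L(\partial P/\partial\varepsilon)=2\mu[z_1(\beta-z_1)^2+(\alpha-z_1)^2]$, so $\mu\ge0$. Also $L(s^2d)\ge0$ and $L((s^2+z_1)d)=0$, so

$$L(d)\le0. \tag{A4}$$

We show that these conditions contradict the strict interlacing (1) for $q$.

*Case 1: exactly one $\mu_l$ in (A2) is positive.* By (A1), $g'(z_l)\Delta h\preceq0$ and $h'(z_l)\Delta g\succeq0$. At its $i$th zero, if that zero is simple, the derivative of either part has sign $(-1)^i$. Lemma 1(b) gives a contradiction in each possible situation:

| Situation at $z_l$ | Consequence |
|---|---|
| $\alpha_i=\beta_i$, both simple | $\bar\beta_i\le z_l\le\bar\alpha_i$ |
| $\beta_i=\alpha_{i+1}$, both simple | $\bar\alpha_{i+1}\le z_l\le\bar\beta_i$ |
| $\alpha_i=\beta_i=\alpha_{i+1}$ | $\bar\alpha_{i+1}\le z_l\le\bar\alpha_i$ |
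| $\beta_i=\alpha_{i+1}=\beta_{i+1}$ | $\bar\beta_{i+1}\le z_l\le\bar\beta_i$ |

*Case 2: $\mu=0$ in (A3).* By (A4), $c_1(\alpha-z_1)+c_2(\beta-z_1)\le0$. So one of the two terms is nonpositive and has $c_i\ne0$. Say it is the first; otherwise use $g$ in place of $h$.

If $c_1<0$, then $\alpha_1=\alpha_2$ and $\Delta h\succeq0$, so Lemma 1(b) gives $\bar\alpha_2\le\bar\alpha_1$. If $c_1>0$, then $\alpha_2=\alpha_3$ and $\Delta h\preceq0$, so $\bar\alpha_3\le\bar\alpha_2$. Both are impossible.

From now on $k=2$, and the multipliers $\mu_1,\mu_2$, or $\mu$, are positive.

*Case 3: configuration (i).* If $z_1=z_2$, then $h$ has a triple zero. By (A1) and (A3), $\Delta h$ is $a$-decreasing for some $a$, which contradicts Lemma 1(a).

Let $z_1<z_2$. The numbers $h'(z_1),h'(z_2)$ are nonpositive and not both zero, so $\Delta g\preceq0$. Hence $\bar\alpha_1<\bar\beta_1\le z_1$, and

$$\Delta h(\bar\alpha_1)=-h(\bar\alpha_1)<0.$$

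We have $g'(z_1)<0$. If also $g'(z_2)\le0$, then (A1) gives $\Delta h\succeq0$, which is false. Thus $g'(z_2)>0$, so $z_2=\beta_2\le\bar\beta_2<\bar\alpha_3$ and

$$\Delta h(\bar\alpha_3)=-h(\bar\alpha_3)>0.$$

But now $L_h(z^i)$ has the sign of $i-a$ for some real $a$. So $\Delta h/z^a$ is nonincreasing, contrary to the last two displays.

*Case 4: configurations (ii) and (iii).* Introduce the following notation:

| | $(U,V)$ | $I$ | $(\xi_1,\xi_2)$ |
|---|---|---|---|
| (ii) | $(h,g)$ | $(0,\alpha)$ | $(\bar\beta_1,\bar\alpha_2)$ |
| (iii) | $(g,-h)$ | $(\alpha,\beta)$ | $(\bar\alpha_2,\bar\beta_2)$ |

In both configurations $U=m\ell_U$ and $V=m\ell_V$, with linear factors positive on $I$. Put $R=\ell_V/\ell_U$. By (1), $\xi_1<\xi_2$ and

$$\bar U(\xi_1)<0=\bar U(\xi_2),\qquad \bar V(\xi_1)=0>\bar V(\xi_2). \tag{A5}$$

Formulas (A2) and (A3) keep their form when $(h,g)$ is replaced by $(U,V)$ and $(\alpha-z,\beta-z)$ by $(\ell_U,\ell_V)$. They show that $L_U(z^i)$ has the sign of $i-a_*$ and $L_V(z^i)$ has the sign of $b_*-i$, for some real $a_*,b_*$. Thus $\Delta U$ is $a_*$-decreasing and $-\Delta V$ is $b_*$-decreasing. Moreover, $\psi_*=z^{a_*-b_*}R$ satisfies

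$$\psi_*(z_1)=\psi_*(z_2)\ \text{ if }z_1<z_2,\qquad \psi_*'(z_1)\ge0\ \text{ if }z_1=z_2. \tag{A6}$$

Indeed, in the first situation

$$\Big(\frac{z_2}{z_1}\Big)^{a_*}=\frac{\mu_1\ell_V(z_1)}{\mu_2\ell_V(z_2)},\qquad \Big(\frac{z_2}{z_1}\Big)^{b_*}=\frac{\mu_1\ell_U(z_1)}{\mu_2\ell_U(z_2)}.$$

In the second, $L(d)$ equals $-\mu\ell_U\ell_V\psi_*'/\psi_*$ at $z_1$, and (A4) applies.

Lemma 1(a) gives $z_1<\xi_2<\sup I$. In (iii) it also gives $\alpha<\xi_1<z_2$. In particular, $\xi_1,\xi_2\in I$.

Whenever $\Delta U$ is $a$-decreasing and $-\Delta V$ is $b$-decreasing, (A5) implies

$$\frac{U(\xi_1)}{\xi_1^a}<\frac{U(\xi_2)}{\xi_2^a},\qquad \frac{V(\xi_1)}{\xi_1^b}>\frac{V(\xi_2)}{\xi_2^b}. \tag{A7}$$

On $I$, both $U$ and $V$ have the sign of $m$. So $m(\xi_1)$ and $m(\xi_2)$ have the same nonzero sign. We now choose *integer* exponents $a,b\in\{0,1,2,3\}$ for (A7), using $\Delta U(\xi_2)=-U(\xi_2)$ and $\Delta V(\xi_1)=-V(\xi_1)$ to see that the indices exist.

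- *Negative sign.* Here $z_1<\xi_1<\xi_2<z_2$. Let $a$ be the last index with $\Delta U_a>0$, and $b$ the first with $\Delta V_b>0$. Then $a\le a_*$ and $b\ge b_*$.
- *Positive sign.* Here $\xi_2>z_2$. Let $a$ be the first index with $\Delta U_a<0$, and $b$ the last with $\Delta V_b<0$. Then $a\ge a_*$ and $b\le b_*$.

With either choice, $\Delta U$ is $a$-decreasing and $-\Delta V$ is $b$-decreasing.

Put $\psi=z^{a-b}R$. Let $D$ be its divided difference at $z_1,z_2$, or its derivative there if the points coincide. By (A6), $D\le0$ for the negative sign and $D\ge0$ for the positive sign. With $\kappa=1/\psi(z_1)$, define

$$\Theta=\frac{\kappa z^a}{U}-\frac{z^b}{V}=\frac{z^b}{V}(\kappa\psi-1).$$

Taking reciprocals in (A7) gives

$$\Theta(\xi_1)>\Theta(\xi_2). \tag{A8}$$

*Configuration (iii).* Since $a,b\le3$ and $\kappa\psi(z_1)=1$, the partial fraction expansion is

$$\Theta=\text{const}+\frac{\kappa\beta^a}{m(\beta)(\beta-z)}-\frac{\alpha^b}{m(\alpha)(z-\alpha)}+\frac{\kappa z_2^bD}{\ell_V(z_2)(z-z_2)}.$$

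The second and third terms, taken with their signs, increase on $I$. The last term does not decrease from $\xi_1$ to $\xi_2$, because either $D\le0$ and $\xi_1<\xi_2<z_2$, or $D\ge0$ and $\xi_1<z_2<\xi_2$. This contradicts (A8).

*Configuration (ii).* Now $R=(\beta-z)/(\alpha-z)$ has positive Taylor coefficients at $0$. The function $\psi$ is not strictly increasing on $I$: for the negative sign $D\le0$, and for the positive sign (A7) gives $\psi(\xi_1)>\psi(\xi_2)$. Hence $\nu=b-a\ge1$.

It follows that $\psi$, a positive combination of integer powers of $z$, is strictly convex and tends to infinity at both ends of $I$. So $\kappa\psi=1$ has two roots $z_1,z_*$ in $I$, counted with multiplicity. Therefore

$$z^{\nu+1}-\alpha z^\nu-\kappa z+\kappa\beta=(z-z_1)(z-z_*)G(z).$$

The coefficients on the left have two sign changes. Multiplication by $z-c$ with $c>0$ adds at least one sign change, as in Descartes' rule. So the monic polynomial $G$ satisfies $G\succeq0$, and

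$$\Theta=\Big(1+\frac{z_2-z_*}{z-z_2}\Big)E,\qquad E=\frac{z^aG}{(\alpha-z)(\beta-z)},$$

where $E$ is positive and increasing on $I$.

For the negative sign, $D\le0$ gives $z_*\ge z_2$. Then $\Theta$ increases on $(0,z_2)$, contrary to (A8).

For the positive sign, $D\ge0$ gives $z_*\le z_2$, and $\psi$ increases on $[z_2,\alpha)$. Since $\psi(\xi_1)>\psi(\xi_2)$, we have $\xi_1<z_2<\xi_2$. Then $\Theta(\xi_1)\le E(\xi_1)<E(\xi_2)\le\Theta(\xi_2)$, again contrary to (A8). ∎

**Lemma 3.** *If $p\ne q$ are degenerate members of $\mathcal Q_7$, then $\mathcal Q_7\cap[p,q]$ contains a third point.*

*Proof.* The polynomial with coefficients $p_i^{1-t}q_i^t$ lies in $[p,q]$ and has proportional parts. It belongs to $\mathcal Q_7$ if its even part has only real zeros. This holds for $t$ near $0$ if $h$ has simple zeros, and for $t$ near $1$ if $\bar h$ does.

Otherwise write $h=h_0(1-z/z_0)^2(1-\tau z/z_0)$, and define $\bar\tau$ likewise. If $\tau=\bar\tau$, then $\bar h(z)=c\,h(\lambda z)$ with $c,\lambda>0$, and every $t\in(0,1)$ works. If $\tau\ne\bar\tau$, exchanging $p,q$ and reversing if necessary, we may assume that $\tau<\min(1,\bar\tau)$. We have

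$$(h_iz_0^i)_{i=0}^3=h_0\,(1,\,-2-\tau,\,1+2\tau,\,-\tau). \tag{A9}$$

The ratio $h_0h_2^3/(h_1^3h_3)=(1+2\tau)^3/[\tau(2+\tau)^3]$ strictly decreases in $\tau$, because its logarithmic derivative is $-2(\tau-1)^2/[\tau(2+\tau)(1+2\tau)]$. Hence $v_i=\ln(\bar h_i/h_i)$ satisfy

$$v_0-3v_1+3v_2-v_3<0.$$

The left side is the integral over $\vartheta$ of the sum of the weights $(1,-3,3,-1)$ on $S=\{i:v_i>\vartheta\}$. So this sum is negative for some $\vartheta$. Then $S$ is one of

$$\{1\},\quad\{3\},\quad\{0,1\},\quad\{1,3\},\quad\{0,1,3\},\quad\{1,2,3\}.$$

On each of these sets the entries of (A9) also have a negative sum.

Obtain $\tilde h$ by multiplying $h_i$, $i\in S$, by $1+\varepsilon$. For small $\varepsilon>0$, it is positive at $0$, negative at $z_0$, positive somewhere in $(z_0,z_0/\tau)$, and negative at infinity. Thus it has three positive zeros.

If $\vartheta\ge0$, then $\tilde h\in[h,\bar h]$. If $\vartheta<0$, then $\tilde h/(1+\varepsilon)\in[h,\bar h]$. The numbers $\ln(\bar g_i/g_i)$ differ from $v_i$ by a constant, so the same argument puts a positive multiple of $\tilde h$ in $[g,\bar g]$. These two parts define a member of $\mathcal Q_7\cap[p,q]$ that is close to $p$ and different from it. ∎

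*Proof of Proposition 1.* First we show that any distinct $p,q\in\mathcal Q_7$ have a third point of $\mathcal Q_7$ in their box. Suppose not. By Lemma 3 we may assume that $p$ is nondegenerate. Choose disjoint small closed balls $\mathcal B_p,\mathcal B_q$ around $p,q$, with no degenerate point in $\mathcal B_p$.

By compactness, $\mathcal Q_7\cap[p,q']\subset\mathcal B_p\cup\mathcal B_q$ for $q'\in\mathcal H_7$ close enough to $q$. Let $p^*$ minimize the $\ell_1$ distance to $q'$ on $\mathcal Q_7\cap[p,q']\cap\mathcal B_p$. Every other point of $\mathcal Q_7\cap[p^*,q']$ is closer to $q'$, and so lies in $\mathcal B_q$. Thus $p^*$ is isolated in this set, contrary to Lemma 2.

Menger's theorem [16] states that a complete metric space is geodesic if any two distinct points have a third point metrically between them. In the $\ell_1$ metric, being between two points means lying in their box, and geodesics are monotone. Applying the theorem to the compact set $\mathcal Q_7\cap[p,q]$ proves the following for $n=7$:

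$(*)$ Any $p,q\in\mathcal H_n$ are joined by a monotone path in $\mathcal Q_n$.

Statement $(*)$ passes from $n+1$ to $n$. Indeed, $p+\delta s^{n+1}$ and $q+\delta s^{n+1}$ are Hurwitz for small $\delta>0$. Parametrize monotone paths between them by $\ell_1$ length and let $\delta\to0$. By the Arzelà–Ascoli theorem a subsequence converges to a monotone path, which lies in $\mathcal Q_n$ by continuity of zeros.

It remains to obtain strict stability. Let $T_\varepsilon f=f+\varepsilon sf'$, which multiplies $f_i$ by $1+\varepsilon i$. Any $f\in\mathcal Q_n$ has a zero with negative real part, since $f_{n-1}>0$. Hence

$$\operatorname{Re}\Big(\frac1{\varepsilon s}+\frac{f'(s)}{f(s)}\Big)>0\qquad\text{when }\operatorname{Re}s\ge0,\ sf(s)\ne0.$$

So $T_\varepsilon$ creates no zeros in $\operatorname{Re}s\ge0$, and it lowers the multiplicity of each imaginary zero by one. Consequently $T_\varepsilon^n\mathcal Q_n\subset\mathcal H_n$.

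For small $\varepsilon>0$, both $T_\varepsilon^{-n}p$ and $T_\varepsilon^{-n}q$ are Hurwitz. Join them by $(*)$ and apply $T_\varepsilon^n$, which preserves monotonicity. ∎

*Proof of Proposition 2.* Openness follows from continuity of zeros and compactness of the separating section of the box.

To raise the order of an example, add $\delta s^{n+1}$ to all polynomials of its box and divide by $\delta$. For small $\delta>0$, the endpoints remain Hurwitz and every polynomial of the section keeps a zero in $\operatorname{Re}s>0$. The edge directions are unchanged. Thus Example 2 extends to every $n\ge3$ by appending integrators. Likewise, Example 3 gives monic $p,q\in\mathcal H_n$ separated in the coefficient coordinates for every $n\ge8$.

Now take any plant (2) with $n\ge8$. Associate with each $f\in[p,q]$ the gain $K$ for which

$$\chi_K=s^n+\sum_{i=1}^n\lambda^{n+1-i}f_{i-1}N_i.$$

By (3), $K_i$ is a nonconstant affine function of $f_{i-1}$ alone. As $\lambda\to\infty$, $\lambda^{-n}\chi_K(\lambda s)\to f(s)$ uniformly over $f\in[p,q]$. So for large $\lambda$ the gains associated with $p$ and $q$ are separated. ∎

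*Proof of Proposition 3.* Conjugating $T_\varepsilon$ by $f\mapsto s^nf(1/s)$ shows that $f_i\mapsto(1+\varepsilon(n-i))f_i$ preserves $\mathcal H_n$. Let $\varepsilon$ run from $0$ to $1$, and repeat this $k$ times. The result is a nondecreasing monic Hurwitz path from $p$ to the polynomial $p^{[k]}$ with coefficients $(n+1-i)^kp_i$.

For large $k$, these coefficients satisfy $f_i^2>4f_{i-1}f_{i+1}$ for $0<i<n$. For positive coefficients, such inequalities imply that all zeros are real and negative [17]. They are also preserved by geometric interpolation of the coefficients.

Choose $k'$ so large that $q^{[k']}$ satisfies them too and $q^{[k']}\succeq p^{[k]}$. Go up from $p$ to $p^{[k]}$, interpolate geometrically up to $q^{[k']}$, and go down to $q$. ∎

*Proof of Theorem 1.* For $n\le2$, stability amounts to positivity of the coefficients in (3). So the segment is stabilizing.

For a phase-variable plant with $n\le7$, Proposition 1 gives a monotone path of stabilizing gains. It has positive distance from the non-stabilizing gains. Follow it, and make a step in a coordinate whenever that coordinate completes another $1/M$ of its total change. The resulting staircase has vertices within $O(1/M)$ of the path. Hence the search terminates.

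Each edge of the chosen staircase changes only one part of $\chi_K$. With the other part fixed, (1) amounts to linear inequalities: positivity of the coefficients and alternating signs at the zeros of the fixed part. So the edges are stabilizing, as observed in [10]. Since $\rho$ is nondecreasing, G1 and G3 follow.

Let $\Phi$ be FE. If $v^{\rm T}\Omega(t_e)v=0$, then $v^{\rm T}\bar\Phi\equiv0$ on $[0,t_e]$. So $v^{\rm T}\Phi=0$ almost everywhere there, and $v=0$. Thus $t_0\le t_e+T$.

If $\inf\gamma>0$, then $1-\rho$ decays exponentially. So does $\tilde\theta$, because $\mathcal K$ is Lipschitz. Writing $\tilde\theta=[\tilde K_x\;\tilde K_r]^{\rm T}$, we have

$$\dot e_{ref}=(A_\Sigma+B\tilde K_x)e_{ref}+B(\tilde K_xx_{ref}+\tilde K_rr).$$

The state matrix tends to the Hurwitz matrix $A_\Sigma$, and the input decays exponentially because $x_{ref}$ and $r$ are bounded. This proves G2.

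For Part 2, let $\hat K_x(0)$ and $K_x$ be separated, as in Proposition 2. Continuity and G1 keep $\hat K_x(t)$ in their box, and convergence forces it to cross the separating section. ∎
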